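# Ambiguous partially observable Markov decision processes: A short proof of the performance guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Saghafian (2018, Theorem 2) bounds the reward lost in an Ambiguous Partially Observable Markov Decision Process (APOMDP) by following the α-maximin policy instead of the optimal policy of the true model. This paper gives a short, self-contained proof under the same assumptions: finitely many states, observations, actions, and models, a discount factor $\beta<1$, zero terminal reward, and a true model that belongs to the ambiguity set. The proof consists of two elementary inductions. The first shows that the value function is Lipschitz in the unnormalized belief. The second compares this value function with the two rewards in question.

The argument also improves the result. Over $t$ periods the loss is at most $\delta\beta(1-\beta^t)\bar g/(1-\beta)^2$, where $\delta$ is the $\mathcal L_1$-diameter of the ambiguity set and $\bar g$ bounds the absolute one-period rewards. This is at most $2/9$ of the original bound. It applies when beliefs are updated with the true model. Twice the bound applies when they are updated with other members of the ambiguity set, each chosen before the observation arrives.

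*JEL classification:* C61; D81; D83

*Keywords:* POMDP; Model ambiguity; Reward loss; Unnormalized beliefs

## 1. Introduction

A decision maker (DM) who controls a system over time may be unable to see its state, and may also be unsure of the probabilities that govern it. Partially Observable Markov Decision Processes (POMDPs) deal with the first difficulty. The APOMDPs of Saghafian (2018) deal with both. In an APOMDP, the DM holds a set of models and, in each period, puts weight $\alpha$ on the worst continuation value and weight $1-\alpha$ on the best. The resulting policy is denoted by $H^\alpha$.

How much does this policy lose relative to a DM who knows the true model $m$? The main performance guarantee of Saghafian (2018), his Theorem 2, gives the following answer. Suppose there are $n$ states and $k$ observations, the terminal reward is zero, and the joint transition-observation probabilities of any two models differ by at most $\epsilon$. Then, for every model $m$ in the set, belief $\pi$, horizon $t$, and $\alpha\in[0,1]$,

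$$
V_t^m(\pi)-V_t^{m,H^\alpha}(\pi)\le B_t\triangleq\frac{3\bar\xi\beta(3-\beta)(1-\beta^t)\bar g}{(1-\beta)^3},
\qquad
\bar\xi\triangleq\min\Big\{kn\epsilon,\frac{3(1-\beta)}{3-\beta}\Big\}. \tag{1}
$$

The apparent obstacle to such a bound is the denominator in Bayes' rule. After a rare observation, two nearly identical models can produce very different posteriors. However, the Bellman equation multiplies the value of each posterior by that same denominator. Once the value function is extended homogeneously to all nonnegative vectors, the two factors cancel and the belief update becomes linear.

We use this cancellation to prove (1) in two steps. (a) The extended APOMDP value function is Lipschitz, because minima, maxima, and convex combinations preserve Lipschitz constants. (b) It therefore nearly solves the Bellman equation of every model in the set, and the loss is at most a discounted sum of the one-period errors. The proof does not compare posteriors across models, evaluate arbitrary policies under ambiguity, or use convexity.

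Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the structural results, Section 5 the guarantee, and Section 6 some closing comments. The entire proof of (1) is in Appendix A.1. Appendix A.2 proves two supplementary results on which (1) does not depend.

## 2. Literature review

Saghafian (2018) reaches (1) through his Lemmas 4–7. These bound, in turn, the effect of the model on observation probabilities, the effect of a distorted belief on those probabilities, the effect of a distorted belief on rewards, and the gap between the POMDP and APOMDP values of an arbitrary policy. We use none of them. Our comparison is with this chain of statements as published; we have not consulted the online appendix containing their proofs. We know of no other proof of (1). Related loss bounds appear in McAllester and Singh (1999) for simplified beliefs and in Itoh and Nakamura (2007) for imprecise parameters.

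Another stream of work studies planning with a single incorrect model. Bounds of order $(1-\beta)^{-2}$ are familiar there from the simulation lemma (see Kearns and Singh, 2002, and Lobel and Parr, 2024). For POMDPs, see Ross et al. (2009) and Kara and Yüksel (2020). The resulting loss bounds use the optimality of the policy in the incorrect model, a property that $H^\alpha$ need not have. Demirci et al. (2025) proceed by bounding the distance between the laws of the posterior under two models. They also distinguish updating with the true model from updating with the incorrect one, as we do in Section 5.

The closest argument to ours is that of Caduri Kalif and Indelman (2026), who compare the values of two maximin problems. They prove Lipschitz continuity in the normalized belief, bound a Wasserstein distance between laws of posteriors, and unroll the Bellman equation. With unnormalized beliefs, the Wasserstein estimate is replaced by the triangle inequality, and all $\alpha$ are handled together.

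Our tools are classical. The homogeneous extension is standard for POMDPs (see, e.g., Krishnamurthy, 2017, Section IV), and the cancellation behind it goes back at least to Smallwood and Sondik (1973). Controlling model error through the regularity of a value function is the approach of Müller (1997). Bounding a policy's loss by upper and lower Bellman residuals goes back to MacQueen (1966). The contribution here is to combine these ideas for the possibly non-convex APOMDP value function.

## 3. The APOMDP framework

Let $\mathscr S=\{1,\dots,n\}$ and $\mathscr O=\{1,\dots,k\}$ be the states and observations, and let $\mathscr A$ and $\mathscr M$ be finite sets of actions and models. Fix $\alpha\in[0,1]$ and $\beta\in[0,1)$. Beliefs are row vectors in the simplex $\Pi_{\mathscr S}$, and $\|\cdot\|$ is the $\mathcal L_1$-norm. Action $a$ has a column vector of rewards $g^a$. We put

$$
\bar g\triangleq\max_a\|g^a\|_\infty,\qquad L\triangleq\frac{\bar g}{1-\beta}.
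$$

Model $m$ specifies stochastic matrices $P_m^a=[p^a_{ij}(m)]$ for state transitions and $R_m^a=[r^a_{jo}(m)]$ for observations. Define the nonnegative $n\times n$ matrices

$$
K_m^{ao}(i,j)\triangleq p^a_{ij}(m)\,r^a_{jo}(m),\qquad\text{so that}\qquad\sum_{j,o}K_m^{ao}(i,j)=1. \tag{2}
$$

Observation $o$ has probability $Pr\{o|\pi,a,m\}=\|\pi K_m^{ao}\|$ and leads to the posterior $T(\pi,a,o,m)=\pi K_m^{ao}/\|\pi K_m^{ao}\|$. The expected value of a function $f$ at the next belief is

$$
\Gamma_m^af(\pi)\triangleq\sum_o Pr\{o|\pi,a,m\}\,f\big(T(\pi,a,o,m)\big),
$$

where observations of probability zero are omitted. The APOMDP value function, with its dependence on $\alpha$ suppressed, is given by

$$
\begin{aligned}
U_t(\pi,a)&\triangleq\pi g^a+\beta\Big[\alpha\min_m\Gamma_m^aV_{t-1}(\pi)+(1-\alpha)\max_m\Gamma_m^aV_{t-1}(\pi)\Big],\\
V_t(\pi)&\triangleq\max_aU_t(\pi,a).
\end{aligned} \tag{3}
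$$

An $H^\alpha$ policy selects a maximizer $a_t^*(\pi)$ in (3), breaking ties arbitrarily. In the POMDP with model $m$, the optimal reward and the reward of this policy satisfy

$$
V_t^m(\pi)=\max_a\big\{\pi g^a+\beta\,\Gamma_m^aV_{t-1}^m(\pi)\big\}, \tag{4}
$$

$$
V_t^{m,H^\alpha}(\pi)=\pi g^a+\beta\,\Gamma_m^aV_{t-1}^{m,H^\alpha}(\pi),\qquad a=a_t^*(\pi). \tag{5}
$$

All three recursions start from a terminal reward $\pi g_0$. As in Section 5 of Saghafian (2018), we take $g_0=0$ unless stated otherwise.

Expectations, minima, maxima, and convex combinations do not increase uniform distances, so the map $V_{t-1}\mapsto V_t$ is a $\beta$-contraction. Hence, for any $g_0$, $V_t$ converges uniformly to the unique bounded fixed point $V_\infty$.

## 4. Basic structural results

### 4.1. Lipschitz continuity

**Definition 1** *(Homogeneous extension).* A function $f$ on $\Pi_{\mathscr S}$ is extended to $\mathbb R_+^n$ by $f(0)\triangleq0$ and $f(x)\triangleq\|x\|\,f(x/\|x\|)$ for $x\ne0$.

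With this convention, $Pr\{o|\pi,a,m\}\,f(T(\pi,a,o,m))=f(\pi K_m^{ao})$. Therefore

$$
\Gamma_m^af(x)=\sum_of(xK_m^{ao})\qquad\forall x\in\mathbb R_+^n. \tag{6}
$$

Recursion (3) also holds on all of $\mathbb R^n_+$, since both sides scale in the same way. The guarantee needs only the following lemma.

**Lemma 1** *(Lipschitz value function). For all $t\ge0$ and $x,y\in\mathbb R_+^n$,*

$$
|V_t(x)-V_t(y)|\le L\|x-y\|.
$$

The vectors $x$ and $y$ may have different masses. This is what lets one inequality account for errors in both the observation probability and the posterior.

### 4.2. Monotonicity

For completeness, we also give a direct proof of the other general theorem in Saghafian (2018), his Theorem 1. It is not used below. The proof is the argument of Lovejoy (1987) written as a coupling, and we claim no new idea for it.

For nonnegative vectors, write $x\preceq y$ if $x_iy_j\ge x_jy_i$ whenever $i<j$. A nonnegative matrix is $TP_2$ if all its $2\times2$ minors are nonnegative.

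**Proposition 1** *(Monotonicity). Suppose all $P_m^a$ and $R_m^a$ are $TP_2$, and $g_0$ and all $g^a$ have nondecreasing entries. If $\pi,\hat\pi\in\Pi_{\mathscr S}$ and $\pi\preceq\hat\pi$, then $V_t(\pi)\le V_t(\hat\pi)$ for all $t$, including $t=\infty$.*

## 5. Performance guarantee of the APOMDP policy

We first measure the size of the ambiguity set.

**Definition 2** *(Diameter and tightness).* The diameter of $\mathscr M$ is

$$
\delta\triangleq\max_{a,i,m_1,m_2}\ \sum_{j,o}\big|K_{m_1}^{ao}(i,j)-K_{m_2}^{ao}(i,j)\big|.
$$

Following Saghafian (2018), the APOMDP is $\epsilon$-tight if every term in each of these sums is at most $\epsilon$.

Each sum has $kn$ terms and is at most $2$ by (2). Thus, $\epsilon$-tightness implies $\delta\le\min\{kn\epsilon,2\}$.

**Theorem 1** *(Reward loss). For every $\alpha\in[0,1]$, $H^\alpha$ policy, $m\in\mathscr M$, $\pi\in\Pi_{\mathscr S}$, and $t\ge0$,*

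$$
V_t^m(\pi)-V_t^{m,H^\alpha}(\pi)\le E_t\triangleq\frac{\delta\beta(1-\beta^t)\bar g}{(1-\beta)^2}.
$$

**Corollary 1** *(Saghafian's guarantee). If the APOMDP is $\epsilon$-tight, then $E_t\le\frac29B_t$. In particular, (1) holds.*

Recursion (5) evaluates $H^\alpha$ inside the POMDP with model $m$, so the belief is updated with $m$. A DM who does not know $m$ may update with another model. The next result shows that (1) holds under this interpretation as well.

**Proposition 2** *(Reward loss with misspecified updating). Let $m\in\mathscr M$ be the true model, and let the DM start from the true initial distribution $\pi$. In each period, suppose he takes the $H^\alpha$ action for his current belief and updates with some $\hat m\in\mathscr M$, chosen as a function of the history before the new observation arrives. After an observation to which he assigned probability zero, he may continue arbitrarily. Then his expected discounted reward over $t$ periods is at least $V_t^m(\pi)-2E_t$.*

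The following example adapts the two-state construction of Lobel and Parr (2024).

**Example 1** *(Sharpness).* Let $n=2$, $k=1$, $\mathscr A=\mathscr M=\{1,2\}$, and $\beta\in(0,1)$. State 1 pays $\bar g>0$. State 2 pays $-\bar g$ and is absorbing. Under model $m$, action $a=m$ keeps the system in state 1, while the other action moves it to state 2 with probability $p>0$. Thus $\delta=2p$.

The two actions have the same rewards and the same set of possible transition matrices, so they always tie in (3). Hence, always choosing action 2 is an $H^\alpha$ policy. Under model 1, starting in state 1, its loss is

$$
2\bar g\sum_{s=0}^{t-1}\beta^s\big(1-(1-p)^s\big)\ \longrightarrow\ \frac{\delta\beta\bar g}{(1-\beta)(1-\beta+\beta p)}\qquad(t\to\infty).
$$

The ratio of this limit to $\lim_tE_t$ tends to one as $p\to0$. So, for each $\alpha$ and each $\beta\in(0,1)$, Theorem 1 fails if $E_t$ is multiplied by a constant smaller than one.

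**Remark 1** *(Terminal rewards and infinite horizon).* The proof of Theorem 1 only requires (3)–(5) to start from a common function whose extension is $L$-Lipschitz. Any $g_0$ is therefore allowed if $\bar g$ is replaced by $\max\{\bar g,(1-\beta)\|g_0\|_\infty\}$. One may also start from $V_\infty$, which is $L$-Lipschitz as a limit of such functions. Then $V_t=V_\infty$ for all $t$, and letting $t\to\infty$ bounds the loss of any stationary infinite-horizon $H^\alpha$ policy by $\delta\beta\bar g/(1-\beta)^2$.

## 6. Concluding remarks

Ambiguity can destroy the convexity of a POMDP value function, but it preserves the Lipschitz bound on its homogeneous extension. That bound is enough for the performance guarantee. The proof also shows why the guarantee does not depend on the pessimism level. The APOMDP value understates the true optimum by at most $\alpha E_t$, and overstates the reward of its own policy by at most $(1-\alpha)E_t$. We have not determined whether the factor 2 in Proposition 2 can be reduced.

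## Appendix A. Proofs

### A.1. The performance guarantee

For any $z\in\mathbb R^n$, the triangle inequality, together with (2) and Definition 2, gives

$$
\sum_o\|zK_m^{ao}\|\le\|z\|,\qquad\sum_o\big\|z(K_{m_1}^{ao}-K_{m_2}^{ao})\big\|\le\delta\|z\|. \tag{A.1}
$$

**Proof of Lemma 1.** The claim holds for $V_0=0$. If it holds for $V_{t-1}$, then (6) and (A.1) give

$$
\big|\Gamma_m^aV_{t-1}(x)-\Gamma_m^aV_{t-1}(y)\big|\le L\sum_o\|(x-y)K_m^{ao}\|\le L\|x-y\|.
$$

Minima, maxima, and convex combinations preserve a common Lipschitz constant, and $x\mapsto xg^a$ is $\bar g$-Lipschitz. By (3), $V_t$ is Lipschitz with constant $\bar g+\beta L=L$. ∎

**Proof of Theorem 1.** By (6), Lemma 1, and (A.1), any two models satisfy

$$
\big|\Gamma_{m_1}^aV_{t-1}(\pi)-\Gamma_{m_2}^aV_{t-1}(\pi)\big|\le L\sum_o\big\|\pi(K_{m_1}^{ao}-K_{m_2}^{ao})\big\|\le\delta L.
$$

The bracket in (3) thus lies at most $\alpha\delta L$ below the maximum and at most $(1-\alpha)\delta L$ above the minimum. Hence, for every $a$ and $m$,

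$$
U_t(\pi,a)-(1-\alpha)\beta\delta L\ \le\ \pi g^a+\beta\,\Gamma_m^aV_{t-1}(\pi)\ \le\ U_t(\pi,a)+\alpha\beta\delta L. \tag{A.2}
$$

Note that $E_0=0$ and $E_t=\beta(\delta L+E_{t-1})$. We show by induction that, on $\Pi_{\mathscr S}$,

$$
V_t^m\le V_t+\alpha E_t,\qquad V_t^{m,H^\alpha}\ge V_t-(1-\alpha)E_t. \tag{A.3}
$$

Both hold at $t=0$. Since $\Gamma_m^a$ is an expectation, we may insert the inequalities for $t-1$ into (4) and (5), and then apply (A.2). With $a^*=a_t^*(\pi)$, so that $U_t(\pi,a^*)=V_t(\pi)$, this gives

$$
\begin{aligned}
V_t^m(\pi)&\le\max_a\big\{\pi g^a+\beta\,\Gamma_m^aV_{t-1}(\pi)\big\}+\alpha\beta E_{t-1}\le V_t(\pi)+\alpha E_t,\\
V_t^{m,H^\alpha}(\pi)&\ge\pi g^{a^*}+\beta\,\Gamma_m^{a^*}V_{t-1}(\pi)-(1-\alpha)\beta E_{t-1}\ge V_t(\pi)-(1-\alpha)E_t.
\end{aligned}
$$

This proves (A.3), and subtraction proves the theorem. ∎

**Proof of Corollary 1.** The bound $B_t$ is the expression for $E_t$ with $\delta$ replaced by

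$$
\frac{3\bar\xi(3-\beta)}{1-\beta}=\min\Big\{3kn\epsilon\,\frac{3-\beta}{1-\beta},\ 9\Big\}\ge9\min\{kn\epsilon,1\}\ge\frac92\,\delta.\qquad∎
$$

### A.2. Supplementary results

**Proof of Proposition 1.** We use three facts about $\preceq$.

(a) It is preserved by positive scaling and by entrywise products of ordered pairs.

(b) If $x\preceq y$ and $Q$ is $TP_2$, then $xQ\preceq yQ$. Indeed, for $u<v$,

$$
(xQ)_u(yQ)_v-(xQ)_v(yQ)_u=\sum_{i<j}(x_iy_j-x_jy_i)(Q_{iu}Q_{jv}-Q_{iv}Q_{ju})\ge0.
$$

(c) Probability vectors $p\preceq q$ are the laws of some random variables $I\le\hat I$. Indeed, $\sum_{i\le s}(p_i-q_i)=\sum_{i\le s<j}(p_iq_j-p_jq_i)\ge0$, so it suffices to evaluate both quantile functions at one uniform variable.

Let $\pi\preceq\hat\pi$. By (c), $\pi g\le\hat\pi g$ for every nondecreasing $g$. This covers $V_0$ and the immediate rewards.

Now fix $a$ and $m$. By (b), $\pi P_m^a\preceq\hat\pi P_m^a$ and $\pi P_m^aR_m^a\preceq\hat\pi P_m^aR_m^a$. By (c), the two observations can be coupled so that $O\le\hat O$. Since $R_m^a$ is $TP_2$, its column $O$ precedes its column $\hat O$ in $\preceq$. Then (a) gives $T(\pi,a,O,m)\preceq T(\hat\pi,a,\hat O,m)$ almost surely.

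Taking expectations shows that $\Gamma_m^aV_{t-1}$ is monotone whenever $V_{t-1}$ is. The remaining operations in (3) preserve monotonicity, which completes the induction. The case $t=\infty$ follows by taking limits. ∎

**Proof of Proposition 2.** A $t$-period plan $\sigma$ consists of a first action $a$ and a $(t-1)$-period plan $\sigma_o$ for each observation. Its expected reward under model $m$ is $\pi\psi^\sigma$, where $\psi^\sigma=0$ for $t=0$ and

$$
\psi^\sigma=g^a+\beta\sum_oK_m^{ao}\psi^{\sigma_o}.
$$

Each entry of $\psi^\sigma$ is an expected discounted reward, so $\|\psi^\sigma\|_\infty\le L$.

We claim that any plan generated from $\pi$ as in the proposition satisfies $\pi\psi^\sigma\ge V_t(\pi)-(2-\alpha)E_t$. This is clear for $t=0$. For $t\ge1$, let $a=a_t^*(\pi)$ and let $\hat m$ be the first updating model. For each $o$, either $\pi K_{\hat m}^{ao}=0$, or $\sigma_o$ is a plan of the same kind generated from $T(\pi,a,o,\hat m)$. Applying (A.1), the induction hypothesis, and (A.2) in turn,

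$$
\begin{aligned}
\pi\psi^\sigma&\ge\pi g^a+\beta\sum_o\pi K_{\hat m}^{ao}\psi^{\sigma_o}-\beta\delta L\\
&\ge\pi g^a+\beta\,\Gamma_{\hat m}^aV_{t-1}(\pi)-(2-\alpha)\beta E_{t-1}-\beta\delta L\\
&\ge V_t(\pi)-(2-\alpha)E_t.
\end{aligned}
$$

The result follows because $V_t\ge V_t^m-\alpha E_t$ by (A.3). ∎
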